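# The Hidden Basis of Spectral Clustering with Surplus Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for multiway spectral clustering usually assume that a graph has exactly as many small Laplacian eigenvalues as it has clusters. In this paper we allow a surplus of small eigenvalues, and we show that its cost does not depend on the number $k$ of clusters.

If $\lambda_{k+r}/\lambda_k$ exceeds an absolute constant, then the spectral embedding contains a hidden basis of $k-O(r)$ cluster indicators, and the graph has $k$ disjoint sets of conductance $O(r\lambda_k/\sqrt{\lambda_{k+r}})$. This bound is optimal. It replaces the factor $(k+r)k^6$ in the multiway improved Cheeger inequality of Kwok et al. by $r$. We also approximate the $k$-way expansion within any fixed factor $1+\delta$ in time $2^{O(r\log r)}\mathrm{poly}(n)$, provided that it is at most a small multiple of $\delta\lambda_{k+r}$. Time exponential in $r$ is necessary under the Exponential Time Hypothesis.

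**keywords:** spectral clustering, basis recovery, Cheeger inequalities, multiway expansion

## 1 Introduction

A basic task in cluster analysis is to find $k$ disjoint groups of vertices in a similarity graph, each weakly attached to the rest. A standard measure of how well this can be done is the $k$-way expansion $\rho_k$, the least possible value of the largest conductance among the groups. Spectral methods approach the task in two stages:

1. *Embedding.* The eigenvectors of the smallest Laplacian eigenvalues $\lambda_1\le\lambda_2\le\cdots$ map the vertices into Euclidean space.
2. *Rounding.* Clusters are read off from the embedded points.

Voss, Belkin and Rademacher [19] treat rounding as the recovery of a hidden basis. When the graph has $k$ components, the embedded points lie on $k$ orthogonal rays. These rays are found one at a time by maximizing a contrast function on the sphere. Sinop [15] showed that rounding remains possible whenever $\rho_k$ is a small constant fraction of $\lambda_{k+1}$.

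Both settings have exactly $k$ small eigenvalues. This condition is fragile, since a single elongated cluster contributes small eigenvalues of its own [12]. Suppose instead that the spectrum becomes large only at $\lambda_{k+r}$. Clusters then need not be embedded near points or rays. However, the viewpoint of [19] still applies, because the indicator of a good cluster is still close to a linear function of the embedding.

We show that the problem then splits into two parts. All but $O(r)$ of the clusters belong to a hidden basis, and they can be removed one at a time with no accumulation of error. What is left is a clustering problem with $O(r)$ small eigenvalues. This leads to the inequality

$$\rho_k\le Cr\,\frac{\lambda_k}{\sqrt{\lambda_{k+r}}}\qquad\text{whenever }\lambda_{k+r}\ge C\lambda_k, \tag{1}$$

and to a nearly optimal clustering algorithm whose running time is polynomial in $k$.

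These results are connected to two lines of work. The first concerns Cheeger inequalities. Lee, Oveis Gharan and Trevisan [9] proved $\lambda_k/2\le\rho_k\le O(k^2)\sqrt{\lambda_k}$, and Li [10] recently gave a sharp form of the upper bound. Any bound of that type must grow with $k$. Under a gap of order $\delta^{-9}\log^2k$ between $\lambda_k$ and $\lambda_{(1+\delta)k}$, the authors of [9] remove this growth for $(1-3\delta)k$ sets. The closest result to (1) is due to Kwok, Lau, Lee, Oveis Gharan and Trevisan [8]. They proved (1) for $k=2$, with no gap condition. For general $k$ they obtained the factor $O((k+r)k^6)$.

The second line concerns algorithms. For $r=1$, see [14, 15]. For a single cut, subspace enumeration and semidefinite hierarchies run in time exponential in the number of small eigenvalues [2, 6], which here is about $k+r$. For general graphs, Louis and Makarychev [11] find $(1-\delta)k$ sets within a factor $O_\delta(\sqrt{\log n\log k})$ of the optimum. Decompositions into well connected clusters are studied in [13, 16].

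The paper is organized as follows. Section 2 states the main results and develops the deflation scheme. Section 3 finds the hidden basis, and Section 4 completes the proof of (1). Section 5 gives the algorithms, and Section 6 gives examples showing sharpness. Section 7 contains the deferred analysis of the algorithms.

## 2 Deflation and Spectral Clustering

*A Note on Notation.* A graph $G$ has $n$ vertices $V$, symmetric edge weights $w_{uv}\ge0$ and vertex weights $\mu_v>0$. We write

$$\mathcal E(f)=\sum_{\{u,v\}}w_{uv}(f(u)-f(v))^2,\qquad \|f\|^2=\sum_v\mu_vf(v)^2,\qquad \mathcal R(f)=\mathcal E(f)/\|f\|^2 .$$

For vector-valued maps, $\mathcal E$ and $\|\cdot\|^2$ are summed over coordinates. The Euclidean norm is $|\cdot|$. The Laplacian $L$ is the self-adjoint operator with $\langle f,Lf\rangle=\mathcal E(f)$. We call $G$ *normalized* if $\sum_{u\ne v}w_{uv}\le\mu_v$ for all $v$, in which case all eigenvalues lie in $[0,2]$. Degree weights give the spectrum of the usual normalized Laplacians, and $\mu\equiv1$ gives the unnormalized one.

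For $S\subseteq V$, let $\partial S=w(S,V\setminus S)$. The conductance of a nonempty set is $\phi(S)=\partial S/\mu(S)$.

For $D\subseteq V$, let $\lambda_1(D)\le\lambda_2(D)\le\cdots$ be the Dirichlet eigenvalues of $D$. These are the eigenvalues of $\mathcal E$ on functions vanishing outside $D$, with $\lambda_j(D)=\infty$ for $j>|D|$. Let $N_D(s)$ be the number of them strictly below $s$. Let $\rho_k(D)$ be the minimum of $\max_i\phi(S_i)$ over disjoint nonempty $S_1,\dots,S_k\subseteq D$, which need not cover $D$. We omit $D$ when $D=V$.

Throughout, $k,r\ge1$, $k+r\le n$, and $\lambda:=\lambda_{k+r}>0$. Thus $N(\lambda)\le k+r-1$. All constants, including those in $O(\cdot)$, are absolute. Facts 15–17 are proved in the appendix.

### 2.1 Main Results

**Theorem 1 (Hidden basis).** *There are constants $\varepsilon_0,C>0$ with the following property. Let $G$ be normalized, with $\varepsilon:=\lambda_k/\lambda\le\varepsilon_0$. Then there are an integer $0\le d\le\min\{k,C(r-1)\}$ and disjoint sets $B_1,\dots,B_{k-d},R$ such that:*

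*(a) Each $B_j$ is nonempty, and $\phi(B_j)\le C\lambda_k/\sqrt\lambda$.*

*(b) Every linear combination $g$ of the indicators $\mathbf 1_{B_j}$ lies within $C\sqrt\varepsilon\,\|g\|$ of the span of the first $k+r-1$ eigenfunctions.*

*(c) Every function $f$ satisfies $\sum_j\min_{a\in\mathbb R}\|(f-a)\mathbf 1_{B_j}\|^2\le C\,\mathcal E(f)/\lambda$.*

*(d) If $d\ge1$, then $\lambda_d(R)\le C\lambda_k$ and $N_R(\lambda/2)\le d+r-1$.*

Part (b) says that the sets $B_j$ correspond to nearly orthogonal directions in the embedding. Part (c) says that the first $k$ eigenfunctions are nearly constant on these sets. Part (d) says that the missing clusters can be sought in a set with $O(r)$ small eigenvalues.

**Theorem 2 (Multiway improved Cheeger inequality).** *Let $G$ be normalized. If $\lambda_k\le\varepsilon_0\lambda_{k+r}$, then*

$$\rho_k=O\!\left(\frac{r\,\lambda_k}{\sqrt{\lambda_{k+r}}}\right).$$

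*With no assumption on the ratio, $\rho_k=O(r\lambda_k/\lambda_{k+r})$ and $\rho_k=O((k+r)\lambda_k/\sqrt{\lambda_{k+r}})$.*

The next theorem allows arbitrary vertex weights. Running times count arithmetic operations, and eigenvectors are taken to be computed exactly.

**Theorem 3 (Algorithms).** *There is a constant $c>0$ such that the following holds whenever $0<\delta<1$ and $\rho_k\le c\,\delta\lambda_{k+r}$.*

*(a) A randomized algorithm finds, with probability at least $2/3$, $k$ disjoint sets of conductance at most $(1+\delta)\rho_k$ in time $(2r/\delta)^{O((r-1)/\delta^2)}\,\mathrm{poly}(n/\delta)$.*

*(b) A deterministic algorithm finds at least $(1-\delta)k$ disjoint sets of conductance $O(\rho_k/\delta^2)$ in time $n^{O((1+r/k)/\delta^2)}$.*

For fixed $\delta$, part (b) runs in polynomial time even when the surplus is any fixed multiple of $k$.

### 2.2 Deflation via Tight Sets

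The deflationary scheme of [19] passes to the orthogonal complement of each recovered direction. With inexact directions, errors can build up over $k$ steps. We instead delete the vertices of each recovered cluster and impose a Dirichlet condition there. The following notions identify the sets which can safely be deleted.

**Definition 4.** A nonempty set $A$ is *tight* if $\phi(T)\ge\phi(A)$ for all nonempty $T\subseteq A$. Its *inner expansion* is

$$h(A)=\min\{w(T,A\setminus T)/\mu(T):\ T\subset A,\ 0<\mu(T)\le\mu(A)/2\},$$

with $h(A)=\infty$ for a singleton. A set $S$ is a *minority* in $A$ if $\mu(S\cap A)\le\mu(A)/2$.

Every nonempty set has a tight subset of no larger conductance, namely a subset of least conductance. The next lemma is in the spirit of the splitting arguments of [13].

**Lemma 5.** *If $A$ is tight and $T\subseteq A$, then*

$$w(T,V\setminus A)\le w(T,A\setminus T)+\phi(A)\mu(T). \tag{2}$$

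*If $|A|\ge2$, then $A$ splits into two sets of conductance at most $\phi(A)+2h(A)$. Consequently $\lambda_2(A)\le2\phi(A)+4h(A)$.*

*Proof.* By tightness,

$$\partial A-w(T,V\setminus A)+w(T,A\setminus T)=\partial(A\setminus T)\ge\phi(A)(\mu(A)-\mu(T)),$$

which is (2). Hence $\phi(T)\le\phi(A)+2w(T,A\setminus T)/\mu(T)$ for nonempty $T$. Apply this to both sides of a cut attaining $h(A)$. The last claim follows from Fact 15. ∎

**Lemma 6 (Deflation).** *Let $A_1,\dots,A_t$ be disjoint tight sets with $h(A_j)\ge\gamma>0$ and $\phi(A_j)\le\kappa\,h(A_j)$. Let $S$ be a minority in every $A_j$, and put $S'=S\setminus\bigcup_jA_j$. Then*

$$\partial S'\le(1+\kappa)\,\partial S,\qquad \mu(S')\ge\mu(S)-\partial S/\gamma .$$

*Proof.* Put $b_j=w(S\cap A_j,A_j\setminus S)$, so that $w(S',V\setminus S)+\sum_jb_j\le\partial S$. We have $\mu(S\cap A_j)\le b_j/h(A_j)$, which gives the second inequality. By (2), $w(S\cap A_j,S')\le(1+\kappa)b_j$. Since $\partial S'=w(S',V\setminus S)+\sum_jw(S\cap A_j,S')$, the first follows. ∎

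Neither bound depends on the number $t$ of deleted sets.

## 3 The Spectral Embedding

### 3.1 Recovering One Cluster from a Contrast Function

**Construction 7.** Given orthonormal functions $f_1,\dots,f_m$, put $x_v=(f_1(v),\dots,f_m(v))$. Give $v$ the *mass* $\nu(v)=\mu_v|x_v|^2$ and the direction $\hat x_v=x_v/|x_v|$, with $\hat x_v=0$ if $x_v=0$. Then $\nu(V)=m$, and

$$\sum_v\nu(v)(z\cdot\hat x_v)^2=1\quad\text{for every unit vector }z. \tag{3}$$

Define $F(z)=\sum_v\nu(v)(z\cdot\hat x_v)^4$, which is at most $1$ on the unit sphere.

The function $F$ is a radially reweighted form of the quartic contrast of [19]. Their algorithm HBRenum evaluates the contrast at the directions of the data points. We show that, when the surplus is relatively small, almost all of these directions are nearly global maxima. The trace estimate below is a form of the local-to-global argument of [3], and the localization to cones follows [9].

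**Proposition 8.** *Let $\eta=10^{-5}$, $s>0$, $d\ge1$ and $R\subseteq V$. Suppose that $\lambda_d(R)\le\eta s$ and $N_R(s)\le(1+\eta)d$. Then some $D\subseteq R$ satisfies $\lambda_1(D)\le C_1\lambda_d(R)$ and $\lambda_2(D)\ge s/2$, where $C_1=256000$.*

*Proof.* Apply Construction 7 to the first $d$ Dirichlet eigenfunctions of $R$, so that $\mathcal E(x)\le d\lambda_d(R)$. Put $y_v=|x_v|\,\hat x_v\otimes\hat x_v$. With $a=\hat x_u\cdot\hat x_v$,

$$|y_u-y_v|^2=(|x_u|-|x_v|)^2+2|x_u||x_v|(1-a^2)\le2|x_u-x_v|^2 .$$

Thus $\mathcal E(y)\le2\eta sd$.

Let $K$ be the sum of the operators $f\mapsto\langle f,g\rangle g$ over the coordinate functions $g$ of $y$. Then $\operatorname{tr}K=d$ and $\operatorname{tr}K^2=\sum_u\nu(u)F(\hat x_u)$. Let $P$ project onto the Dirichlet eigenfunctions of $R$ with eigenvalue below $s$. Then $\operatorname{tr}(PK)\ge d-\mathcal E(y)/s\ge(1-2\eta)d$. By Cauchy–Schwarz,

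$$\sum_u\nu(u)F(\hat x_u)\ge\frac{(\operatorname{tr}PK)^2}{\operatorname{rank}P}\ge(1-5\eta)d .$$

Call $u$ *good* if $F(\hat x_u)\ge1-1/200$. By Markov's inequality the good vertices have mass at least $0.99d$.

In the rest of the proof, angles are measured between lines. Choose a maximal family $z_1,\dots,z_q$ of directions of good vertices with pairwise angles at least $\pi/6$. By (3), the vertices within angle $\pi/6$ of any line have mass at most $4/3$. Hence $q\ge0.74d$.

If $\theta_v$ is the angle between $x_v$ and $z_i$, then

$$\sum_v\nu(v)\cos^2\theta_v\sin^2\theta_v=1-F(z_i)\le1/200 .$$

Together with (3), this shows that the vertices with $\theta_v\le\pi/24$ have mass at least $1-1/(200\sin^2(\pi/24))\ge1/2$.

Define $g_i(v)=\big(|z_i\cdot x_v|-\cos(\pi/12)\,|x_v|\big)_+$. These functions have disjoint supports $D_i\subseteq R$. Where $\theta_v\le\pi/24$ we have $g_i(v)\ge|x_v|/40$, so $\|g_i\|^2\ge1/3200$. Each $g_i$ is a $2$-Lipschitz function of $x_v$, and each edge meets at most two supports. Therefore $\sum_i\mathcal E(g_i)\le8d\lambda_d(R)$.

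It follows that at least $0.64d$ indices have $\mathcal E(g_i)\le80\lambda_d(R)$, and hence $\lambda_1(D_i)\le C_1\lambda_d(R)$. If all of them had $\lambda_2(D_i)<s/2$, Fact 15 would give $N_R(s)\ge1.28d$, a contradiction. ∎

### 3.2 Recovering the Hidden Basis

*Proof of Theorem 1.* The constant $\varepsilon_0$ is chosen last, small enough for each estimate below.

*Step 1: a smoothed graph.* Let $J=(I+L/\lambda)^{-1}$. Since $I-L$ is a stochastic matrix, a geometric series shows that $J$ is stochastic. It is also self-adjoint. The weights $\tilde w_{uv}=\mu_uJ_{uv}$ therefore define a normalized graph $\tilde G$ with vertex weights $\mu$ and Laplacian $I-J$. We mark its quantities with tildes.

The graph $\tilde G$ has the same eigenfunctions as $G$, with eigenvalues $\lambda_j/(\lambda+\lambda_j)$. In particular $\tilde\lambda_{k+r}=1/2$. Expanding in eigenfunctions gives

$$\tilde{\mathcal E}(f)=\mathcal E(Jf)/\lambda+\|f-Jf\|^2\le\min\{\mathcal E(f)/\lambda,\ \|f\|^2\}. \tag{4}$$

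*Step 2: a maximal family of clusters.* Put $C_2=90\cdot13000\,C_1$. Choose disjoint sets $A_1,\dots,A_t$ with

$$\tilde\phi(A_j)\le C_2\varepsilon,\qquad\tilde h(A_j)\ge1/40,$$

where $t\le k$ is as large as possible. Put $A=\bigcup_jA_j$ and $d=k-t$.

Cheeger's inequality says that the subgraph of $\tilde G$ induced on $A_j$, with vertex weights $\mu$, has spectral gap at least $\tilde h(A_j)^2/2$. If $a_j$ is the mean of $f$ on $A_j$, we obtain

$$\sum_j\|(f-a_j)\mathbf 1_{A_j}\|^2\le3200\,\tilde{\mathcal E}(f)\le3200\,\mathcal E(f)/\lambda. \tag{5}$$

Let $Z$ consist of the functions in the span of the first $k$ eigenfunctions which have mean zero on each $A_j$. Then $\dim Z\ge d$, and

$$\|f\mathbf 1_A\|^2\le3200\,\varepsilon\|f\|^2\qquad(f\in Z). \tag{6}$$

We claim that $d\le(r-1)/\eta$. Suppose not, so that $d\ge1$. For $f\in Z$, (4) and (6) give

$$\tilde{\mathcal E}(f\mathbf 1_{V\setminus A})\le2\tilde{\mathcal E}(f)+2\|f\mathbf 1_A\|^2\le6402\,\varepsilon\|f\|^2,$$

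while $\|f\mathbf 1_{V\setminus A}\|^2\ge\|f\|^2/2$. Thus $\tilde\lambda_d(V\setminus A)\le13000\,\varepsilon$. Each $A_j$ has $\tilde\lambda_1(A_j)<1/4$, so Fact 15 gives $\tilde N_{V\setminus A}(1/4)\le d+r-1\le(1+\eta)d$.

Proposition 8, applied in $\tilde G$, yields $D\subseteq V\setminus A$ with $\tilde\lambda_1(D)\le13000\,C_1\varepsilon$ and $\tilde\lambda_2(D)\ge1/8$. Apply Fact 17 to a nonnegative first eigenfunction of $D$, with $\ell=1$ and $s=1/8$. It shows that $D$ has a subset $A'$ with $\tilde\phi(A')\le C_2\varepsilon$, which we may take to be tight in $\tilde G$. Since $\tilde\lambda_2(A')\ge1/8$, Lemma 5 gives $\tilde h(A')\ge1/40$. This contradicts the choice of $t$ and proves the claim.

*Step 3: returning to $G$.* Put $p_j=J\mathbf 1_{A_j}$ and $p=J\mathbf 1_A=\sum_jp_j$. These functions are nonnegative and $p\le1$, so the sets $D_j=\{p_j>1/2\}$ are disjoint. By (4),

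$$\mathcal E(p_j)\le C_2\lambda_k\,\mu(A_j),\qquad\|p_j-\mathbf 1_{A_j}\|^2\le C_2\varepsilon\,\mu(A_j). \tag{7}$$

Apply Fact 16 to $p_j$ with $\Gamma=\{0,1\}$. For some $\tau\in[1/2,3/4]$, the set $B_j=\{p_j>\tau\}\subseteq D_j$ satisfies

$$\partial B_j=O\big(\lambda_k+\sqrt{\lambda_k\varepsilon}\big)\mu(A_j)=O\big(\lambda_k/\sqrt\lambda\big)\mu(A_j).$$

Moreover, (7) gives $\mu(B_j\triangle A_j)\le16C_2\varepsilon\,\mu(A_j)$. This proves (a).

As $\tilde G$ is normalized, the last estimate also gives $\tilde\phi(B_j)=O(\varepsilon)$. By Fact 15, any $g$ as in (b) has $\tilde{\mathcal E}(g)=O(\varepsilon)\|g\|^2$. Since $\tilde\lambda_{k+r}=1/2$, part (b) follows.

*Step 4: the remainder.* For any functions $g$ and $\psi$, an edge-by-edge calculation shows that

$$\mathcal E(g\psi)=\langle g^2\psi,L\psi\rangle+\sum_{\{u,v\}}w_{uv}\psi(u)\psi(v)(g(u)-g(v))^2 .$$

If $\psi=J\mathbf 1_S$, then $0\le\psi\le1$ and $L\psi=\lambda(\mathbf 1_S-\psi)$. Hence

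$$\mathcal E(g\psi)+\lambda\|g\psi\|^2\le\lambda\|g\mathbf 1_S\|^2+\sum_{\{u,v\}}w_{uv}\psi(u)\psi(v)(g(u)-g(v))^2. \tag{8}$$

Take $S=A_j$ and $g=f-a_j$, and sum over $j$. Since $\sum_jp_j(u)p_j(v)\le1$, (5) gives $\sum_j\|(f-a_j)p_j\|^2\le3201\,\mathcal E(f)/\lambda$. This proves (c), because $p_j>1/2$ on $B_j$.

Let $R=V\setminus\bigcup_jD_j$. For $f\in Z$, apply (8) with $S=A$ to the positive and negative parts $f_\pm$. By (6),

$$\mathcal E(f_\pm p)+\lambda\|f_\pm p\|^2\le3201\,\lambda_k\|f\|^2 .$$

The function

$$f'=f\cdot(1-2p)_+=(f_+-2f_+p)_+-(f_--2f_-p)_+$$

depends linearly on $f$ and vanishes outside $R$. Taking a positive part does not increase energy, so $\mathcal E(f')=O(\lambda_k)\|f\|^2$. Also $\|f-f'\|\le2\|fp\|\le\|f\|/2$. Therefore $\lambda_d(R)=O(\lambda_k)$.

Finally, (7) gives $\lambda_1(D_j)\le\mathcal R((p_j-1/2)_+)=O(\lambda_k)$, which is less than $\lambda/2$. By Fact 15, $N_R(\lambda/2)\le k+r-1-t$. This proves (d). ∎

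## 4 Clustering the Remainder

It remains to find exactly $d$ clusters in $R$. We may lose a factor proportional to the number of small eigenvalues of $R$, but no further factor depending on $d$.

**Proposition 9.** *Let $G$ be normalized, $R\subseteq V$, $1\le k\le|R|$, $0<s\le2$ and $\ell\ge\max\{k,N_R(s)\}$. Then $\rho_k(R)=O(\tau)$, where $\tau=\ell\lambda_k(R)/\sqrt s$.*

We keep these hypotheses through the proof of the proposition. The idea is to balance two effects. If $d$ clusters are still missing, then repeated splitting costs a factor $O(d^{1/4})$, while the $d$ unused dimensions of the eigenspace gain the same factor.

Call $A$ an *atom* if it is tight and $\phi(A)\le11\,h(A)$.

**Lemma 10.** *Let $T$ be nonempty and $d\ge1$. Then $T$ contains either an atom or $d$ disjoint nonempty sets, in both cases of conductance at most $(2d)^{1/4}\phi(T)$.*

*Proof.* Pass to a tight subset $A$ of no larger conductance. If $A$ is not an atom, Lemma 5 splits it into two sets of conductance at most $(1+2/11)\phi(A)\le2^{1/4}\phi(A)$. Repeat on both sets, for $\lceil\log_2d\rceil$ levels in all, stopping if an atom appears. ∎

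The next lemma starts with a ham sandwich argument, a device used for eigenvalue bounds in [4]. It then uses a random partition of the embedding in the manner of [9].

**Lemma 11.** *Let $A_1,\dots,A_t\subseteq R$ be nonempty, with $d=k-t\ge1$. Then some nonempty $T\subseteq R$ is a minority in every $A_j$ and has $\phi(T)=O(d^{-1/4}\tau)$.*

*Proof.* The midpoint of the interval of $\mu$-medians of $f$ on $A_j$ is a continuous odd function of $f$. When it vanishes, both $\{f>0\}$ and $\{f<0\}$ are minorities in $A_j$. By the Borsuk–Ulam theorem, any $k-1$ continuous odd functions on $\mathbb S^{k-1}$ have a common zero.

Apply this $d$ times in the span of the first $k$ Dirichlet eigenfunctions of $R$, each time adding orthogonality to the functions already chosen. We obtain orthonormal $f_1,\dots,f_d$ with $\mathcal E(f_a)\le\lambda_k(R)$, such that each set $\{\pm f_a>0\}$ is a minority in every $A_j$.

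If $d$ is at most a constant $d_0$, apply Fact 17 to a positive or negative part of $f_1$ with Rayleigh quotient at most $\lambda_k(R)$. So assume that $d>d_0$, and apply Construction 7 to $f_1,\dots,f_d$.

Let $q=\lceil\log_{3/2}d\rceil$, and draw independent standard Gaussian vectors $\xi_1,\dots,\xi_q\in\mathbb R^d$. Divide the vertices with $x_v\ne0$ into cells $Q$ according to the signs of the $\xi_i\cdot x_v$. Define

$$\psi_v=\min\{|x_v|,|\xi_1\cdot x_v|,\dots,|\xi_q\cdot x_v|\},\qquad y_v=\psi_v\hat x_v .$$

We first bound the energy. Let $M_{uv}$ be the maximum of $|x_u-x_v|$ and the numbers $|\xi_i\cdot(x_u-x_v)|$. If $u$ and $v$ share a cell, then

$$|y_u-y_v|^2=(\psi_u-\psi_v)^2+\psi_u\psi_v|\hat x_u-\hat x_v|^2\le2M_{uv}^2 .$$

Otherwise $\psi_u,\psi_v\le M_{uv}$. Since $\mathbb EM_{uv}^2\le(q+1)|x_u-x_v|^2$,

$$\mathbb E\sum_Q\mathcal E(y\mathbf 1_Q)\le2(q+1)\,d\,\lambda_k(R). \tag{9}$$

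Next we bound the norm from below. By a union bound, $\psi_v\ge|x_v|/(2q)$ with probability at least $1/2$. Hence $\mathbb E\|y\|^2\ge d/(8q^2)$.

Call a cell *heavy* if $N_Q(s/2)>\ell/\sqrt d$, and *light* otherwise. By Fact 15 there are at most $\sqrt d$ heavy cells. Two vectors at angle at least $\pi/3$ share a cell with probability at most $(2/3)^q\le1/d$. By (3), the vertices within angle $\pi/3$ of a given vector have mass at most $4$. Thus $\mathbb E\sum_Q\nu(Q)^2\le5d$.

By Cauchy–Schwarz, the heavy cells have expected total mass at most $\sqrt5\,d^{3/4}$. This is at most $d/(16q^2)$ if $d_0$ is large. Since $\|y\mathbf 1_Q\|^2\le\nu(Q)$,

$$\mathbb E\sum_{Q\text{ light}}\|y\mathbf 1_Q\|^2\ge d/(16q^2). \tag{10}$$

Split each $y\mathbf 1_Q$ into its coordinates, and these into positive and negative parts. This preserves the total squared norm and does not increase the total energy. By (9) and (10), in some outcome one of the parts is a nonzero function $f\ge0$ with $\mathcal R(f)=O(q^3)\lambda_k(R)$, supported in a light cell. Its support also lies in one of the sets $\{\pm f_a>0\}$.

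Fact 17, with parameters $\ell/\sqrt d\ge1$ and $s/2$, gives a subset $T$ of this support with $\phi(T)=O(q^3d^{-1/2}\tau)=O(d^{-1/4}\tau)$. ∎

*Proof of Proposition 9.* Let $0<\Theta<\rho_k(R)$. We show that $\Theta=O(\tau)$. Choose as many disjoint atoms $A_1,\dots,A_t\subseteq R$ of conductance at most $\Theta$ as possible. Then $d=k-t\ge1$. Put $\sigma=\Theta/(2d)^{1/4}$.

First, every nonempty subset of $R\setminus\bigcup_jA_j$ has conductance greater than $\sigma$. Otherwise Lemma 10 would supply one more atom, or $d$ more disjoint sets, of conductance at most $\Theta$. Both are impossible.

Second, $h(A_j)>\sigma/13$ for every $j$. Otherwise Lemma 5 splits $A_j$ into two sets of conductance at most $13h(A_j)\le\sigma$. Apply Lemma 10 to both. If it supplies an atom in each, we have $t+1$ atoms. If it supplies $d$ sets in one, then these, the other set and the remaining $t-1$ atoms form $k$ disjoint sets of conductance at most $\Theta$. Again both are impossible.

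Now take $T$ from Lemma 11, and suppose that $\phi(T)\le\sigma/26$. Apply Lemma 6 with $\gamma=\sigma/13$ and $\kappa=11$. It shows that $T\setminus\bigcup_jA_j$ is nonempty and has conductance at most $24\phi(T)<\sigma$, contradicting the first observation. Hence $\sigma<26\phi(T)=O(d^{-1/4}\tau)$, and so $\Theta=O(\tau)$. ∎

*Proof of Theorem 2.* Suppose that $\lambda_k\le\varepsilon_0\lambda$, and take the sets of Theorem 1. If $d=0$ we are done. Otherwise apply Proposition 9 to $R$, with $d$ in place of $k$, $s=\lambda/2$ and $\ell=d+r=O(r)$. This gives $d$ disjoint subsets of $R$ of conductance $O(r\lambda_k/\sqrt\lambda)$. Together with the $B_j$ they prove the first bound.

The second bound follows because $\lambda\le2$, and because $\rho_k\le1$ covers the case $\lambda_k>\varepsilon_0\lambda$. The third is Proposition 9 with $R=V$, $s=\lambda$ and $\ell=k+r$. ∎

## 5 Proposed Algorithms

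The proof of Theorem 2 is not an efficient algorithm. Under the hypothesis of Theorem 3, however, the same division into a hidden basis and a small remainder can be computed.

Both procedures below receive a guess $\rho$ for $\rho_k$. To *embed $R$* means to apply Construction 7 to the $m=N_R(\lambda/2)$ Dirichlet eigenfunctions of $R$ with eigenvalue below $\lambda/2$. The variable $d$ counts the clusters still to be found. A run is abandoned unless $d\le m\le d+r-1$ at every embedding.

Like HBRenum, the first procedure uses the embedded points as candidate cluster centers.

> **Algorithm 1: Peel.**
>
> 1. Set $R\leftarrow V$ and $d\leftarrow k$.
> 2. While $d\ge1$ and $r-1\le\delta d$:
>    1. Embed $R$.
>    2. Over all $v$ with $x_v\neq0$ and all nonempty $D\subseteq R$, minimize
>    $$\Psi_v(D)=\phi(D)+\frac{32\rho}{\mu(D)}\sum_{u\in D}\mu_u\frac{|x_u-x_v|^2}{|x_v|^2}.$$
>    3. Output a subset $A\subseteq D$ of least conductance. Set $R\leftarrow R\setminus A$ and $d\leftarrow d-1$.
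> 3. If $d\ge1$, call Complete$(R,d)$.

For fixed $v$, the function $\Psi_v$ is a cut function plus a sum of vertex costs, divided by $\mu(D)$. Both minimizations therefore take polynomial time by parametric minimum cut [5].

The second procedure guesses the remaining clusters on a small sample. Its third step plays the role of the unraveling step of [15]. Its fourth step is a flow-based improvement in the spirit of [1].

> **Algorithm 2: Complete$(R,d)$.** Embed $R$, and run $2^{d+2}$ independent rounds. In each round, draw independent Poisson variables $n_v$ with means $\nu(v)/\delta$, and skip the round if $\sum_vn_v>4m/\delta$. For every labeling of $\{v:n_v>0\}$ by $\{0,\dots,d\}$, do the following, with $i$ ranging over $1,\dots,d$.
>
> 1. Put $z_i=\delta\sum_{v\text{ labeled }i}n_vx_v/|x_v|^2$.
> 2. Put $U_i=\{u\in R:z_i\cdot x_u\ge1/2\}$.
> 3. By linear programming, find $f_i\ge0$ supported on $U_i$ with $\sum_if_i\le1$ and $\sum_u\mu_uf_i(u)\ge(1-40\delta)\mu(U_i)$. Skip the labeling if this is infeasible. Put $W_i=\{f_i>1/2\}$.
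> 4. By a minimum cut, find an inclusion-minimal minimizer $B_i\subseteq R$ of $\mathrm{cost}_i(B)=\partial B+3\rho\,\mu(B\triangle W_i)$.
>
> Output the best family of $d$ disjoint nonempty sets $B_i$ found.

We defer the analysis to Section 7.

## 6 Sharpness Examples

**Example 12 (The factor $r$).** Let $k\ge2$. Take $k-2$ isolated edges and a path on $q\gg k+r$ vertices, with degree weights. Then $\lambda_k\asymp q^{-2}$ and $\lambda_{k+r}\asymp(r+1)^2q^{-2}$. There are only $k-1$ components, so among any $k$ disjoint nonempty sets one has a boundary edge. Hence $\rho_k=\Omega(1/q)=\Omega(r\lambda_k/\sqrt{\lambda_{k+r}})$.

The gap hypothesis holds here once $r$ exceeds a constant. For smaller $r$, replace the path by two large cliques joined by an edge. Then $\lambda_{k+1}\asymp1$, and the bound $\rho_k\ge\lambda_k/2$ matches Theorem 2.

**Example 13 (The gap hypothesis).** Without the gap hypothesis, the case $r=1$ of (1) would give $\rho_k=O(\sqrt{\lambda_k})$ for all graphs. The noisy hypercube examples of [9] have $\rho_k=\Omega(\sqrt{\lambda_k\log k})$.

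**Example 14 (The running time).** Let $H$ have $3q$ vertices and maximum degree four. Under the Exponential Time Hypothesis, one cannot decide in time $2^{o(q)}$ whether $H$ has a partition into triangles [18].

Give $H$ unit edge and vertex weights. Add two vertices $a,b$ of weight $12q$, joined by a very heavy edge. Join each $v\in H$ to $a$ with weight $4-\deg v$. Take $k=q+1$ and $r=2q+1$. Then $\rho_k\le4$, and $\lambda_{k+r}=\lambda_n$ is as large as we wish.

A partition into triangles gives $\rho_k\le2$. Conversely, suppose that $k$ disjoint sets have conductance below $8/3$. None of them separates $a$ from $b$, so $q$ of them lie in $H$. Each of these has at least three vertices, hence exactly three, and must be a triangle.

Thus, under the randomized form of the hypothesis, the time in Theorem 3(a) cannot be improved to $2^{o(r)}\mathrm{poly}(n)$, even for $\delta=1/4$. We do not know whether the factor $\log r$ in our exponent is needed.

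## 7 Analysis of the Algorithms

If $\rho_k=0$, we output connected components. Otherwise $\rho_k$ is within a factor $n^2$ of the ratio of some edge weight to some vertex weight. So one of $\mathrm{poly}(n/\delta)$ guesses satisfies $\rho_k\le\rho\le(1+\delta)\rho_k$. We try them all and keep the best result.

After replacing $\delta$ by a small constant multiple and choosing $c$ accordingly, we may assume that $\delta$ is below any given constant and that

$$\rho_k\le\rho\le\delta\lambda .$$

It then suffices to prove Theorem 3 with $O(\delta)$ in place of $\delta$ in the factors $1\pm\delta$.

For an embedding as in Construction 7, let $P$ project onto the span of its coordinate functions. Let $c_S$ be the $\mu$-weighted centroid of the points $x_v$ with $v\in S$, and let $\operatorname{var}(S)$ be their mean squared distance to $c_S$. Then

$$P\mathbf 1_S(u)=\mu(S)\,c_S\cdot x_u,\qquad\mu(S)|c_S|^2=\frac{\|P\mathbf 1_S\|^2}{\mu(S)}\le1,\qquad\nu(S)=\mu(S)\big(|c_S|^2+\operatorname{var}(S)\big). \tag{11}$$

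### 7.1 Recovering All $k$ Clusters

*Proof of Theorem 3(a).* We show by induction that every set $A$ output in step 2 of Peel is tight and satisfies

$$\phi(A)\le(1+500\delta)\rho\le2\rho,\qquad h(A)\ge\lambda/20. \tag{12}$$

Suppose that $t=k-d$ such sets have been removed, and fix $k$ sets attaining $\rho_k$. Each removed set has more than half of its weight in at most one of them. So at least $d$ of them are minorities in every removed set. By Lemma 6 with $\gamma=\lambda/20$ and $\kappa=40\delta$, the set $R$ contains disjoint nonempty sets $S_1,\dots,S_d$ with

$$\phi(S_i)\le\frac{1+40\delta}{1-20\delta}\,\rho\le(1+70\delta)\rho. \tag{13}$$

Fact 15 gives $d\le m\le d+r-1$. Every $f$ supported in $R$ satisfies $\|f-Pf\|^2\le2\mathcal E(f)/\lambda$. In particular,

$$\|\mathbf 1_{S_i}-P\mathbf 1_{S_i}\|^2\le4\delta\,\mu(S_i). \tag{14}$$

*A step of Peel.* Here $m\le(1+\delta)d$, so some $S=S_i$ has $\nu(S)\le1+\delta$. By (11) and (14), $\mu(S)|c_S|^2\ge1-4\delta$, and therefore $\operatorname{var}(S)\le6\delta|c_S|^2$.

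Choose $v\in S$ with $x_v$ closest to $c_S$. The mean of $|x_u-x_v|^2$ over $S$ is at most $2\operatorname{var}(S)\le13\delta|x_v|^2$. Hence $\Psi_v(S)\le(1+500\delta)\rho$.

Now let $(v,D)$ be the minimizing pair. Then $\phi(D)\le(1+500\delta)\rho$, and the mean of $|x_u-x_v|^2$ over $D$ is at most $|x_v|^2/16$. It follows that $|c_D|\ge\frac34|x_v|$ and $\operatorname{var}(D)\le|c_D|^2/9$. By (11), $\nu(D)\le10/9$.

Any two orthonormal functions $g_1,g_2$ supported in $D$ satisfy $\|Pg_1\|^2+\|Pg_2\|^2\le\nu(D)$, by Bessel's inequality. One of them therefore has energy at least $(\lambda/2)(1-5/9)$. Thus $\lambda_2(A)\ge\lambda_2(D)\ge2\lambda/9$. The set $A$ is tight and $\phi(A)\le\phi(D)$, so Lemma 5 gives (12).

*The call to Complete.* Here $d<(r-1)/\delta$ and $m\le2(r-1)/\delta$. Each round examines at most $(d+1)^{4m/\delta}$ labelings, which gives the stated running time.

Consider the labeling which gives label $i$ to the sampled vertices of $S_i$ and label $0$ to all others. Then

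$$\mathbb Ez_i=\mu(S_i)c_{S_i},\qquad\mathbb E|z_i-\mathbb Ez_i|^2\le\delta\mu(S_i).$$

By Markov's inequality, with probability at least $1/2$ we have both $|z_i-\mathbb Ez_i|^2\le4\delta\mu(S_i)$ and $\sum_{v\in S_i}n_v\le4\nu(S_i)/\delta$. The corresponding bound on the count outside $\bigcup_iS_i$ holds with probability at least $3/4$. These $d+1$ events are independent. With probability at least $1-e^{-3}$, they all occur in some round, and that round is not skipped.

In such a round, (14) shows that the function $u\mapsto z_i\cdot x_u$ is within squared distance $8\delta\mu(S_i)$ of $\mathbf 1_{S_i}$. Hence $\mu(U_i\triangle S_i)\le32\delta\mu(S_i)$. The linear program is feasible, as $f_i=\mathbf 1_{U_i\cap S_i}$ is a solution. For any solution, the sets $W_i$ are disjoint and $\mu(U_i\setminus W_i)\le80\delta\mu(U_i)$. Thus $\mu(W_i\triangle S_i)=O(\delta)\mu(S_i)$.

By (13), $\mathrm{cost}_i(B_i)\le\mathrm{cost}_i(S_i)\le\rho'\mu(W_i)$, where $\rho'=(1+O(\delta))\rho<3\rho$. The empty set costs $3\rho\mu(W_i)$, so $B_i$ is nonempty. Moreover,

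$$\partial B_i\le\rho'\big(\mu(W_i)-\mu(B_i\triangle W_i)\big)\le\rho'\mu(B_i).$$

Disjointness follows by uncrossing, as in [17]. For $i\ne j$, the cut function satisfies

$$\partial(B_i\setminus B_j)+\partial(B_j\setminus B_i)\le\partial B_i+\partial B_j .$$

Removing a vertex from both $B_i$ and $B_j$ does not increase the sum of their penalty terms, since it lies in at most one of $W_i$ and $W_j$. So $B_i\setminus B_j$ and $B_j\setminus B_i$ are again minimizers. Minimality gives $B_i\cap B_j=\emptyset$. ∎

### 7.2 A Surplus Proportional to $k$

When $r$ is comparable to $k$, we replace single candidate centers by averages of a few embedded points. This is the centroid sampling idea of [7].

*Proof of Theorem 3(b).* Embed $V$ by the first $m=k+r-1$ eigenfunctions, and fix $k$ sets attaining $\rho_k$. Each such set $S$ has $\|\mathbf 1_S-P\mathbf 1_S\|^2\le\delta\mu(S)$. Call $S$ *typical* if $\nu(S)\le m/(\delta k)$. At least $(1-\delta)k$ of the sets are typical.

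Let $q=\lceil m/(\delta^2k)\rceil$. Let $z$ be the average of $q$ embedded points drawn independently from a typical $S$ according to $\mu$. By (11), $\mathbb E\,\mu(S)|z-c_S|^2\le\nu(S)/q\le\delta$. So for some $q$-tuple, a superlevel set $U$ of $u\mapsto z\cdot x_u$ satisfies $\mu(U\triangle S)\le8\delta\mu(S)$.

Let $B$ minimize $\partial B+(\rho/\delta)\mu(B\triangle U)$. Comparison with $S$ bounds the minimum by $9\rho\mu(S)$. Hence

$$\mu(B\triangle S)\le17\delta\mu(S),\qquad\phi(B)\le10\rho. \tag{15}$$

The algorithm computes such a minimizer for every $q$-tuple of vertices and every superlevel set, and keeps those of conductance at most $10\rho$. It scans them in order of nondecreasing $\mu(B)$. It accepts $B$ if the part $Q$ of $B$ outside all previously accepted sets has $\mu(Q)\ge\delta\mu(B)$. We call these disjoint parts *cells*.

Consider a typical $S$ and its set $B$ from (15). Once $B$ has been scanned, all but an $O(\delta)$ fraction of $S$ is covered by cells of weight at most $\mu(B)\le(1+17\delta)\mu(S)$. Therefore $\sum_Q\mu(Q\cap S)/\mu(Q)\ge1-O(\delta)$. Summing over typical $S$ shows that there are at least $(1-O(\delta))k$ cells.

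Let $B_1,B_2,\dots$ be the accepted sets and $Q_1,Q_2,\dots$ their cells. An edge on the boundary of $Q_j$ is on the boundary of some $B_i$ with $i\le j$, and then $\mu(B_i)\le\mu(B_j)$. Each edge is on the boundary of at most two cells. Thus

$$\delta\sum_j\phi(Q_j)\le\sum_j\frac{\partial Q_j}{\mu(B_j)}\le2\sum_i\phi(B_i).$$

The cells have average conductance at most $20\rho/\delta$. All but a $\delta$ fraction of them have conductance at most $20\rho/\delta^2$, and we output these. ∎

## Appendix A: Facts About Dirichlet Eigenvalues

The first fact is standard. The other two are the argument of Kwok et al. [8, Section 3.1], which we reproduce because we need it with a Dirichlet condition.

**Fact 15.** *Disjointly supported functions satisfy $\mathcal E(\sum_if_i)\le2\sum_i\mathcal E(f_i)$. Consequently, disjoint subsets $D_i$ of $D$ satisfy $\sum_iN_{D_i}(s/2)\le N_D(s)$.*

*Proof.* Each edge meets at most two supports, which gives the first claim. For the second, apply the min-max principle to the direct sum of the eigenspaces counted on the left. ∎

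**Fact 16.** *Let $G$ be normalized, let $\Gamma\subset\mathbb R$ be finite and nonempty, and put $\Delta(t)=\operatorname{dist}(t,\Gamma)$. Then every function $f$ satisfies*

$$\int\Delta(t)\,\partial\{f>t\}\,dt\le\tfrac12\mathcal E(f)+\sqrt{\mathcal E(f)/2}\;\|\Delta\circ f\| .$$

*Proof.* An edge $\{u,v\}$ contributes only for $t$ between $f(u)$ and $f(v)$. For such $t$,

$$2\Delta(t)\le|f(u)-f(v)|+\Delta(f(u))+\Delta(f(v)).$$

Integrate, sum over edges and apply Cauchy–Schwarz. Normalization gives $\sum_{\{u,v\}}w_{uv}(\Delta(f(u))+\Delta(f(v)))^2\le2\|\Delta\circ f\|^2$. ∎

**Fact 17.** *Let $G$ be normalized, $0<s\le2$ and $\ell\ge\max\{1,N_D(s)\}$. If $f\ge0$ is nonzero and supported in $D$, then some nonempty set $\{f>t\}$ with $t\ge0$ has conductance at most $30\,\ell\,\mathcal R(f)/\sqrt s$.*

*Proof.* Put $e=\mathcal E(f)$. If $e=0$, take $t=0$. Otherwise choose $0=t_0<t_1<\cdots$ successively so that each function

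$$g_i=\big(\min\{f-t_{i-1},\,t_i-f\}\big)_+$$

has squared norm $2e/(\ell s)$. Stop at $t_q=\max f$, allowing the last norm to be smaller.

The $g_i$ have disjoint supports in $D$, and $\sum_i\mathcal E(g_i)\le e$. Among those of full norm, at most $\ell$ can therefore have Rayleigh quotient at least $s/2$. By Fact 15, at most $\ell$ have a smaller quotient. Hence $q\le2\ell+1\le3\ell$.

With $\Gamma=\{t_0,\dots,t_q\}$, we have $\|\Delta\circ f\|^2=\sum_i\|g_i\|^2\le6e/s$. Fact 16 gives

$$\int_0^{t_q}\Delta(t)\,\partial\{f>t\}\,dt\le e\big(\tfrac12+\sqrt{3/s}\big).$$

For $a\le t_q$, the points of $\Gamma$ cut $[0,a]$ into at most $q$ intervals, so $\int_0^a\Delta\ge a^2/(4q)$. Therefore

$$\int_0^{t_q}\Delta(t)\,\mu\{f>t\}\,dt\ge\|f\|^2/(12\ell).$$

The ratio of the two integrals is at most $30\,\ell\,\mathcal R(f)/\sqrt s$, and some nonempty level set has conductance at most this ratio. ∎
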